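# The Price of an Unknown Horizon When the Experts Are Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a forecaster that repeatedly follows one of $N$ experts, each a black-box no-regret learner that can learn only when selected. The forecaster may block an expert's feedback, but it cannot reweight the feedback or reset the expert. Singla, Hassani and Krause (2017) obtained regret $O(T^{2/3})$ in this model for experts with square-root regret and a known horizon $T$. They remarked that the doubling trick removes the need to know $T$. We show that no method removes it: with an unknown horizon, the minimax regret is $\Theta(T/\ln T)$. The lower bound uses two experts, one running lazy gradient descent on two actions and one playing a fixed action. For high-probability guarantees we determine the exact leading term, $T/(e\ln T)$.

We also prove a law of Lai–Robbins type. In an i.i.d. environment, let $\mu_j$ be the best mean loss available to expert $j$, and let $\mu_*=\min_j\mu_j$. Every consistent forecaster must train a suboptimal expert for $T^{\ln\mu_j/\ln\mu_*-o(1)}$ rounds. A single new algorithm, Taper, attains both the optimal constant and these exponents.

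## 1 Introduction

Many systems make decisions by delegating them to other systems that are still learning. Selecting an adviser then has two effects: it determines the present loss, and it determines what the adviser is trained on. Singla, Hassani and Krause (2017) modeled this as bandit learning with experts that are themselves no-regret learners. They showed that selection alone can force linear regret, and that the power to block feedback restores a polynomial rate. Their algorithm is tuned to the number of rounds, which a deployed system rarely knows. We therefore ask:

> *How well can we use the advice of learners if we do not know for how long we will need it?*

### 1.1 Motivating Applications

The running example of Singla et al. is a site that aggregates coupons from independent marketplaces. The site can decide which user responses a marketplace sees. It cannot make the marketplace erase its model or accept importance weights, and it has no closing date. The same is true of a service that routes requests to vendors whose models adapt, or of a firm that assigns cases to people who learn on the job. In each case, training cannot be taken back.

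### 1.2 An Unknown Horizon: Challenges and Our Results

**The known-horizon guarantee.** Suppose that the experts have regret $O(n^\beta)$ after $n$ learning steps. The algorithm LearnExp of Singla et al. trains every expert at one constant rate, chosen from $T$, and has regret $O(T^{1/(2-\beta)})$. Each training set is then a uniform sample of the past.

**Why the doubling trick fails.** Doubling restarts the forecaster, but the experts keep their histories. When the training rate drops, the early rounds become overrepresented. An expert can then have no regret on its training set while it ignores the policy that is best on the whole sequence. Yet the rate has to drop, because training a poor expert is costly.

**Hardness result.** Every forecaster that is not told the horizon has expected regret above $T/(8\ln T)$ for infinitely many $T$ (Theorem 1). This happens with two experts for which LearnExp achieves $O(T^{2/3})$. With Hedge as the learning expert, we also rule out every rate $T^{1-c}$ (Proposition 2). Thus the remark on unknown horizons in Section 2.1 of Singla et al. does not hold in their black-box model. Their fixed-horizon theorem is unaffected.

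**Matching guarantees.** A logarithmically decaying training rate gives regret $O(T/\ln T)$ (Proposition 4). Our main algorithm, Taper, adapts the rates to the observed losses. For any $\kappa>1/e$ it has regret at most $(\kappa+o(1))T/\ln T$ with high probability (Theorem 5). No constant below $1/e$ is possible (Theorem 1). Neither algorithm needs to know $\beta$.

**The exact amount of training.** In i.i.d. environments, a consistent forecaster must train a suboptimal expert $j$ for $T^{\gamma_j-o(1)}$ rounds, where
$$\gamma_j=\frac{\ln\mu_j}{\ln\mu_*}$$
(Theorem 3). Taper selects that expert at most $T^{\gamma_j+o(1)}$ times (Theorem 5). For mean losses $0.5$ and $0.55$, the exponent is about $0.86$. With a known horizon, $T^{o(1)}$ training rounds already let LearnExp achieve vanishing average regret.

**Connections to the existing results.** The hardness proof of Singla et al. exploits a stretch of time that is underrepresented in an expert's history. We use the same mechanism. In their proof the adversary forces this stretch, and blocking repairs it. In ours, the forecaster creates the imbalance by exploring less over time, and blocking cannot repair it. The methods of Maillard and Munos (2011), Agarwal et al. (2017) and Hou (2024) escape our bounds because they reweight or restart the learners. To our knowledge, no anytime upper or lower bound has previously been proved for the blocking model.

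## 2 The Model

There is a forecaster, an oblivious adversary, and $N\ge2$ experts $\mathrm{Exp}_j$, $j\in[N]$.

### 2.1 Specification of the Interaction

The adversary fixes an infinite sequence $\mathcal S=(l^t,f^t,x^t)_{t\ge1}$ of loss functions with values in $[0,1]$, feedback functions and contexts. The feedback is of the type that each expert expects, for example the losses of that expert's actions.

> **Protocol 1.** For $t=1,2,\dots$:
> 1. Using its past observations, the forecaster selects an expert $i^t$ and decides whether to pass or block its feedback.
> 2. The selected expert sees $x^t$ and recommends an action $a^t$.
> 3. The forecaster observes $a^t$, and incurs and observes $l^t(a^t)$.
> 4. If the feedback is passed, the expert appends $(a^t,x^t,f^t(a^t))$ to its history. No other history changes.

A round whose feedback is passed to $\mathrm{Exp}_j$ is a *training round* of $j$. The forecaster is *anytime*: it receives no horizon.

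### 2.2 Specification of the Experts

An expert is a randomized map from a context and a history to an action. Expert $j$ competes with a class $\Pi_j$ of policies, and $l^t(\pi)$ denotes the loss of policy $\pi$ in round $t$.

**No-regret learning dynamics.** We assume that there are $C\ge1$ and $\beta\in[0,1)$ such that, when $\mathrm{Exp}_j$ is run alone,
$$\mathbb E\Big[\max_{0\le m\le n}\sum_{\tau=1}^m\big(l^\tau(a^\tau)-l^\tau(\pi)\big)\Big]\le Cn^\beta\qquad\text{for all }n\text{ and all }\pi\in\Pi_j. \tag{1}$$
Here each round may depend on the expert's earlier actions and on independent randomness. In particular, (1) applies to the training rounds of an expert in Protocol 1.

Hedge and online gradient methods satisfy (1) with $\beta=1/2$. Bandit algorithms with anytime high-probability $\tilde O(\sqrt n)$ regret satisfy it for every $\beta>1/2$.

### 2.3 Our Objective: Anytime Guarantees

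The realized regret and the worst-case expected regret are
$$R_T=\sum_{t=1}^Tl^t(a^t)-\inf_{j\in[N],\,\pi\in\Pi_j}\sum_{t=1}^Tl^t(\pi),\qquad \mathrm{Reg}(T)=\sup_{\mathcal S}\mathbb E R_T.$$
An anytime guarantee must hold for all large $T$, so a lower bound exhibits infinitely many bad horizons.

Call an expert *proper* if, for every history, it follows a mixture of policies in $\Pi_j$. Singla et al. compare with an expert's final policy after training on all $T$ rounds. For proper experts their regret is at most $\mathbb ER_T$, so our upper bounds apply to it.

A forecaster is *consistent* if $\sup_{\mathcal S}\Pr(R_T>xT)\to0$ for every $x>0$ and every collection of experts satisfying (1). The forecaster is not told which collection it faces.

A *stochastic instance* consists of i.i.d. rounds and proper experts satisfying (1), such that each minimum $\mu_j=\min_{\pi\in\Pi_j}\mathbb E\,l^t(\pi)$ is attained and lies in $(0,1)$. We write $\mu_*=\min_j\mu_j$ and $\gamma_j=\ln\mu_j/\ln\mu_*$.

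## 3 Hardness Results

Our main example has two experts. The second always recommends the action $b$. The first has actions $a_1,a_2$ and observes both of their losses when trained. After $n$ training rounds, let $D$ be the sum of $l(a_2)-l(a_1)$ over those rounds. The expert recommends $a_2$ with probability
$$\min\big\{1,\max\{0,-D/\sqrt{n+1}\}\big\}.$$
This is lazy gradient descent, also called dual averaging (Nesterov, 2009). It satisfies (1) with $\beta=1/2$ against its two actions.

If this expert is trained at a constant rate $\alpha$, its expected regret on the whole sequence is $1/\alpha$ times that on the sample, hence $O(\sqrt{T/\alpha})$. So it has the smooth learning dynamics that Singla et al. require. Its final policy is within $\sqrt{T+1}$ of its best action in total loss, so the two notions of regret agree up to that amount.

**Theorem 1.** *For these two experts, every anytime forecaster satisfies the following.*

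*(a) $\mathrm{Reg}(T)>T/(8\ln T)$ for infinitely many $T$.*

*(b) For every $\kappa<1/e$, the quantity $\sup_{\mathcal S}\Pr(R_T>\kappa T/\ln T)$ is not $o(1/\ln T)$.*

The proof is in Appendix A. It also covers forecasters that know the experts' algorithms, decide on blocking after seeing the loss, or delay and reorder feedback.

We outline the idea. Let $a_1$ and $b$ both have loss $\mu$, and let $n(t)$ count the training rounds of the first expert. Suppose that $a_2$ has loss $1$ until time $s$ and loss $0$ afterwards. The expert does not reveal the change until $n(t)$ exceeds $n(s)/\mu$. If $n(t)$ grows like $t^{1-\delta}$, the average regret at that moment is about $\delta\mu\ln(1/\mu)$. This equals $\delta/e$ at $\mu=1/e$.

Average regret $\kappa/\ln t$ therefore forces $n(t)/t\gtrsim(\ln t)^{-e\kappa}$. On the other hand, $b$ may improve at any moment. Checking on $a_2$ then costs order $n(t)$, so $n(t)/t\lesssim1/\ln t$. The two requirements give $\kappa\ge1/e$. Part (a) needs an additional averaging argument, because a randomized forecaster can offset bad runs by runs with negative regret.

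Hedge tries every action with positive probability, and so leaks some information about $a_2$. This does not restore a polynomial rate.

**Proposition 2.** *Let the first expert instead run Hedge on three actions with learning rate $1/\sqrt{n+1}$. Then no anytime forecaster has $\mathrm{Reg}(T)=O(T^{1-c})$ for any $c>0$.*

The need for continued training is present on every stochastic instance.

**Theorem 3.** *Fix a consistent forecaster, a stochastic instance, an expert $j$ with $\mu_j>\mu_*$, and $x>0$. With probability tending to one, $j$ has at least $T^{\gamma_j-x}$ training rounds by time $T$.*

The proofs are in Appendices B and C.

## 4 Our Algorithm Taper

### 4.1 Slowly Decreasing Training Rates

A small change to LearnExp already gives the optimal order. In round $t$, with probability $1/\ln(t+2)$, train a uniformly random expert. In the remaining rounds, select an expert with anytime EXP3 and block the feedback.

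**Proposition 4.** *For all $T\ge2$, this forecaster satisfies*
$$\mathrm{Reg}(T)=O\Big(\frac T{\ln T}+C(N\ln T)^{1-\beta}T^\beta+\sqrt{NT\ln N}\Big),$$
*with an absolute implied constant.*

To obtain the optimal constant and exponents, we ask what the training data prove about the expert's best policy. Let $q^t$ be the probability of training the expert in round $t$, let $y^t$ be the expert's loss, and let $c^t\in[0,1]$ be the unseen loss of that policy. Condition (1) says roughly that
$$\sum_tq^tc^t\ge\sum_tq^ty^t.$$
The smallest total $\sum_tc^t$ compatible with this inequality puts its losses on the rounds with the largest rates.

Suppose that a total loss $U$ has been certified in this way, and that the next largest rate is $\theta$. Training at rate $\rho\theta$ then certifies a further $\rho y^t$ per round. Taper adjusts $\rho$ so that the certified loss keeps up with the forecaster's own loss, less the permitted regret.

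### 4.2 Algorithm Taper

For $k\ge2$, *epoch* $k$ consists of the rounds in $(2^k,2^{k+1}]$. Set
$$\delta_k=k^{-4},\qquad\sigma_k=k^{-16},\qquad\epsilon_k=\frac{\kappa}{k\ln2},\qquad\phi_k=\frac{2^{\sqrt k-k}}N.$$
Epoch $k$ is cut into $m_k$ equal *blocks*, where $m_k$ is the largest power of two not exceeding $\min\{2^k,k^{32}\}$.

> **Algorithm 2: Taper.** Parameter: $\kappa>1/e$.
>
> In rounds $1,\dots,4$, train a uniformly random expert, so that all rates are $1/N$. Set $U_j=Q_j=0$ and $\rho_j=1$. For each block $B$ of each epoch $k$, do the following for all $j\in[N]$.
>
> *Choosing the training rates*
> 1. Let $\theta_j$ be the $(\lfloor U_j\rfloor+1)$-th largest of the rates of $j$ in all earlier rounds, counted with multiplicity. Set $q_j=\max\{\rho_j\theta_j,\phi_k\}$.
>
> *Selecting experts*
>
> 2. Set $w=Q/\|Q\|_1$. If $Q=0$, put all weight on an expert with the least $y_j$ in the previous block (any expert in the first block).
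> 3. In each round of $B$, select and train expert $j$ with probability $q_j$. With the remaining probability $1-\sum_jq_j$, select an expert from $w$ and block its feedback.
>
> *Making updates*
>
> 4. Let $\hat y_j$ be the total loss in the training rounds of $j$ in $B$, divided by $q_j|B|$. Let $y_j$ be $\hat y_j$ clipped to $[\delta_k^2,1-\delta_k]$.
> 5. Set $z_j=\min\{y_j,\langle w,y\rangle+Q_j/|B|\}$, and then $Q_j\leftarrow Q_j+|B|(\langle w,y\rangle-z_j)$.
> 6. Set $U_j\leftarrow U_j+|B|\rho_jy_j$, and then $\rho_j\leftarrow\max\{\delta_k,\ \rho_j-\sigma_k(\rho_jy_j-z_j+\epsilon_k)\}$.

Lines 2 and 5 are regret matching (Hart and Mas-Colell, 2000) in the clipped form of Tammelin (2014). The new part is the control of training in Lines 1 and 6.

### 4.3 Theoretical Guarantees

**Theorem 5.** *Let the experts satisfy (1), and run Taper with any $\kappa>1/e$.*

*(a) For all large $T$ and every sequence, with probability at least $1-\exp(-c\sqrt{\ln T})$,*
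$$R_T\le(\kappa+o(1))\frac T{\ln T}.$$
*The constant $c>0$ and the $o(1)$ term depend only on $\kappa,N,C,\beta$. In particular, the same bound holds for $\mathrm{Reg}(T)$, and Taper is consistent.*

*(b) On every stochastic instance, almost surely, each expert with $\mu_j>\mu_*$ is selected at most $T^{\gamma_j+o(1)}$ times by time $T$.*

Part (a) matches Theorem 1(b), and part (b) matches Theorem 3. These guarantees are asymptotic, and we chose the powers of $k$ to keep the proof short. Proposition 4 is the bound to use at moderate horizons. The proofs are in Appendices D and E.

## 5 Background and Related Work

### 5.1 Background

**Bandits and unknown horizons.** The doubling trick preserves polynomial regret bounds up to constants (Cesa-Bianchi and Lugosi, 2006). Besson and Kaufmann (2018) study its limits for bandits. For ordinary experts, Luo and Schapire (2014) and Harvey et al. (2020) study the constant-factor cost of an unknown horizon. Larger costs arise under resource constraints (Balseiro et al., 2023). Our model has no such constraint, and the cost comes from the experts' memory.

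**Instance-dependent exploration.** Lai and Robbins (1985) bound exploration from below using alternatives that the algorithm has not yet ruled out. Theorem 3 follows that pattern. For ordinary arms, polylogarithmic exploration is compatible with adversarial guarantees (Bubeck and Slivkins, 2012). Theorem 3 shows that this fails for learners guided by blocking.

### 5.2 Related Work

**Combining learning algorithms.** Maillard and Munos (2011) and Agarwal et al. (2017) give the learners importance-weighted losses. Hou (2024) obtains an anytime algorithm for trees of learners by reweighting losses and restarting all nodes. In stochastic environments learners can be combined at better rates (Arora et al., 2021; Pacchiano et al., 2023), since a sample that favors early rounds is still representative.

**Stateful and slowly reacting learners.** Feige et al. (2014) obtain nearly linear regret against general stateful policies, even with a known horizon. Our problem has a polynomial rate when the horizon is known. Braverman et al. (2018) exploit the slow reaction of learners that follow cumulative payoffs, as our lower bounds do. Learners with guarantees on every interval (Daniely et al., 2015) do not have this weakness, and our worst-case lower bounds do not apply to them.

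## 6 Conclusions

When experts learn and cannot be reset, knowing the horizon makes the difference between polynomial and logarithmic decay of the average regret. We determined the anytime rate, its exact constant for high-probability guarantees, and the exact training exponent on stochastic instances.

Two questions remain open. For expected regret, we have only placed the optimal constant in $[1/8,1/e]$. We also do not know the anytime rate for a forecaster that both knows the experts' algorithms and observes the losses of all their policies.

## Appendix A. Proof of Theorem 1

**The setting.** Fix $\mu\in(0,1)$. The *base sequence* has $l^t(a_1)=l^t(b)=\mu$ and $l^t(a_2)=1$ for all $t$. Let $n(t)$ be the number of feedbacks that $\mathrm{Exp}_1$ has received by the end of round $t$ on this sequence. Define
$$X(t)=\ln\max\{n(t),1/3\},\qquad Y(t)=\ln t-X(t)\ge0,\qquad\bar Y(t)=\mathbb EY(t).$$
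For $s\le t$ and $u\le1$, the inequality $X(t)-X(s)\le u$ implies $n(t)\le e^un(s)$. This includes the case $n(s)=0$, because $e/3<1$.

We use the same random seed for runs on different sequences. While $D\ge0$, the expert recommends $a_1$, so the forecaster's observations do not depend on the losses of $a_2$.

**Step 1. Training must become rare.** We claim that
$$\mathrm{Reg}(T)=O(T/\ln T)\quad\Longrightarrow\quad\liminf_{s\to\infty}\frac{\bar Y(s)}{\ln\ln s}\ge1. \tag{2}$$

Fix an integer $r\ge2$ and put $T=rs$. Let $\mathcal S'$ be the base sequence with the loss of $b$ lowered to $\mu/2$ after round $s$. Let $\nu$ count the selections of $\mathrm{Exp}_1$ in $(s,T]$ on $\mathcal S'$. The regret on $\mathcal S'$ is $\mu\nu/2$, so $\mathbb E\nu=O(s/\ln s)$.

Let $\mathcal S''$ be $\mathcal S'$ with the loss of $a_2$ lowered to $0$ after round $s$. On the event $G=\{\mu\nu\le(1-\mu)n(s)\}$, the quantity $D$ stays nonnegative on $\mathcal S''$ through round $T$. The two runs then coincide, and the forecaster loses at least $\mu T/2$. The total loss of $a_2$ is $s$. Hence $\mathrm{Reg}(T)\ge\Pr(G)\mu T/2-s$, which gives $\Pr(G)\le2/(\mu r)+o(1)$.

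For any $\lambda<1$, Markov's inequality now yields
$$\Pr\Big(n(s)\ge\frac s{\ln^\lambda s}\Big)\le\Pr(G)+\Pr\Big(\mu\nu>\frac{(1-\mu)s}{\ln^\lambda s}\Big)\le\frac2{\mu r}+o(1).$$
Since $r$ is arbitrary, $Y(s)>\lambda\ln\ln s$ with probability tending to one. As $Y\ge0$, this proves (2).

**Step 2. A hidden improvement.** Fix $s<T$ and $0\le u\le\min\{1,\ln(1/\mu)\}$. Change the base sequence by giving $a_2$ loss $\mu e^u$ up to round $s$ and loss $0$ afterwards.

Up to round $s$ we have $D\ge0$. After a round $t>s$ we have $D\ge\mu(e^un(s)-n(t))$, provided that the run has agreed with the base run so far. Thus the runs agree through every round $t$ with $X(t)-X(s)\le u$. Comparing with $a_2$, on the changed sequence we obtain
$$R_T\ge\mu\Big(\#\{t\in(s,T]:X(t)-X(s)\le u\}-(e^u-1)s\Big). \tag{3}$$

**Step 3. Proof of (a).** Suppose that $\mathrm{Reg}(T)\le T/(8\ln T)$ for all large $T$. Take $\mu=1/2$ and $T=2s$, and integrate (3) over $u\in[0,\ln2]$. For each $t>s$,
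$$\int_0^{\ln2}\mathbf 1\{X(t)-X(s)\le u\}\,du\ \ge\ \ln2-X(t)+X(s)=\ln\frac{2s}t+Y(t)-Y(s).$$
Moreover,
$$\sum_{t=s+1}^{2s}\ln\frac{2s}t\ge(1-\ln2)s-1,\qquad\int_0^{\ln2}(e^u-1)\,du=1-\ln2.$$
The two terms linear in $s$ cancel. Taking expectations gives
$$\frac1s\sum_{t=s+1}^{2s}\big(\bar Y(t)-\bar Y(s)\big)\le\frac{2\ln2\cdot\mathrm{Reg}(2s)+1}s\le\frac{(\ln2)/2+o(1)}{\ln s}. \tag{4}$$

The same average of $\ln\ln t-\ln\ln s$ equals $(2\ln2-1+o(1))/\ln s$, and $0.95(2\ln2-1)>(\ln2)/2$. So for every large $s$, the function $\bar Y(t)-0.95\ln\ln t$ is no larger at some $t\in(s,2s]$ than at $s$. Iterating, this function is bounded above along an infinite sequence of times. This contradicts (2).

**Step 4. Proof of (b).** Suppose that the probability in (b) is $o(1/\ln T)$, where we may assume $\kappa>0$. Then $\mathrm{Reg}(T)=O(T/\ln T)$, so (2) applies.

Take $\mu=1/e$, $u=1$ and $\lambda\in(e\kappa,1)$. Put $t_1=2$ and $t_{i+1}=\lceil et_i(1+\lambda/\ln t_i)\rceil$, so that $\ln t_i\sim i$. On the event $E_i=\{X(t_{i+1})-X(t_i)\le1\}$, inequality (3) with $s=t_i$ gives, for large $i$,
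$$R_{t_{i+1}}\ge\frac{t_{i+1}-et_i}e\ge\frac{\lambda t_i}{\ln t_i}>\frac{\kappa t_{i+1}}{\ln t_{i+1}}.$$
Hence $\Pr(E_i)=o(1/i)$. Since $X$ is nondecreasing,
$$\bar Y(t_{i+1})-\bar Y(t_i)\le\ln\frac{t_{i+1}}{t_i}-1+\Pr(E_i)=\frac{\lambda+o(1)}i.$$
Summing gives $\bar Y(t_i)\le(\lambda+o(1))\ln\ln t_i$, which contradicts (2). ∎

## Appendix B. Proof of Proposition 2

**The setting.** Suppose that $\mathrm{Reg}(T)\le T^{1-4c}$ for all large $T$, where $0<c\le1/5$. Let $s_0\to\infty$, and put $\Delta=s_0^{-c}$ and $H=s_0^{2/c}$.

Hedge has actions $a_0,a_1,a_2$. In the base sequence, $a_1$ has loss $1/2$ and $a_2$ has loss $1$. The actions $a_0$ and $b$ have loss $1/2+\Delta^2$ up to round $s_0$, and loss $1/2$ afterwards. Define $D,n,X,Y,\bar Y$ as before.

**Step 1. Forced training hides $a_2$.** While $n\le\Delta^{-4}$, the weight of $a_0$ is at least $1/e$ times that of $a_1$. Each such round up to $s_0$ therefore has conditional expected regret at least $\Delta^2/4$ against $a_1$. No round has negative regret against $a_1$. Hence
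$$\Pr\big(n(s_0)\le\Delta^{-4}\big)\le4s_0^{-4c}/\Delta^2=4\Delta^2.$$

Call the expert *quiet* if $n>\Delta^{-4}$ and $D\ge\Delta n/2$. A quiet expert recommends $a_2$ with probability at most $e^{-1/(3\Delta)}$.

Consider two sequences that agree up to some time and afterwards differ only in the losses of $a_2$. We can couple their runs to agree until one of them recommends $a_2$ after that time. Over $O(H)$ rounds, outside an event of probability $o(\Delta)$, they therefore agree for as long as both experts remain quiet.

**Step 2. Training stays frequent.** Let $s_0^2\le s\le H$ and $u\in[\Delta,\ln2]$. Give $a_2$ loss $e^u/2$ on $(s_0,s]$ and loss $0$ afterwards. Its total loss is at most $e^us/2+s_0$.

If $n(s_0)>\Delta^{-4}$, both coupled experts are quiet from round $s_0$ to round $s$. They remain quiet while $X(t)-X(s)\le u-\Delta$. Thus (3) holds in expectation for $\mu=1/2$ and $T=2s$, with $u-\Delta$ in the indicator and an additive error $O(\Delta s)$.

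Integrating as in (4), the average of $\bar Y(t)-\bar Y(s)$ over $(s,2s]$ is at most $O(\Delta)$. The average of $\ln(t/s)$ is at least $1/3$. So some $t\in(s,2s]$ satisfies $\bar Y(t)-\bar Y(s)\le O(\Delta)\ln(t/s)$. Iterating from $s_0^2$, we find $s\in(H,2H]$ with
$$\bar Y(s)\le\ln(3s_0^2)+o(1)\le c\ln s+O(1).$$
By Markov's inequality, $n(s)\ge s^{1-3c}$ with probability at least $2/3-o(1)$.

**Step 3. The contradiction.** Put $T=16s$, and lower the loss of $b$ in the base sequence to $1/4$ after round $s$. If $\mathrm{Exp}_1$ is selected $\nu$ times in $(s,T]$, the regret is at least $\nu/4-s_0$. Hence $\mathbb E\nu=O(s^{1-4c})$. With probability at least $2/3-o(1)$, we thus have both $n(s)\ge s^{1-3c}$ and $\nu\le n(s)/3$.

Now also lower the loss of $a_2$ to $0$ after round $s$. On the event above, $D\ge n/4$ in both coupled runs, so both experts stay quiet. The expected regret is then at least $(2/3-o(1))T/4-s\ge s$, a contradiction. ∎

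## Appendix C. Proof of Theorem 3

On the given instance, let $n(t)$ be the number of training rounds of $j$ by time $t$, and let $V(t)$ be their total loss. Fix $\mu'\in(\mu_j,1)$ and $r>1/\mu_*$.

**Step 1. Two laws of large numbers.** The experts are proper, so the forecaster's loss has conditional mean at least $\mu_*$ in every round. Its total loss is therefore at least $(\mu_*-o(1))T$ almost surely.

The decision to train precedes the round. Hence the losses of the optimal policy of $j$ on the training rounds are i.i.d. with mean $\mu_j$. (If training stops, extend the training sequence by fresh rounds.) By (1), Markov's inequality and Borel–Cantelli along powers of two, the regret on the first $n$ training rounds is at most $o(n)$ almost surely. So there is an almost surely finite $n_0\ge1$ such that $V(t)\le\mu'n(t)$ whenever $n(t)\ge n_0$.

**Step 2. An alternative expert.** Define an expert with an extra action $a'$ and policy class $\{a'\}$. Its feedback also includes its own loss and the loss of $a'$. It imitates $\mathrm{Exp}_j$ until its training loss first exceeds that of $a'$, and then recommends $a'$ forever. Its regret is always at most $1$, so it satisfies (1).

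Replace $\mathrm{Exp}_j$ by this expert. Give $a'$ loss $1$ up to round $s$ and loss $0$ afterwards, and put $T=\lceil rs\rceil$. If $V(T)\le n(s)$ in the original run, the two runs coincide through round $T$. By Step 1, the regret is then at least $(\mu_*-1/r-o(1))T$. Consistency therefore implies
$$\Pr\big(V(\lceil rs\rceil)\le n(s)\big)\to0\qquad(s\to\infty).$$

**Step 3. Putting it together.** Put $t_1=1$ and $t_{i+1}=\lceil rt_i\rceil$. Call step $i$ successful if $V(t_{i+1})>n(t_i)$. The expected number of unsuccessful steps among the first $i$ is $o(i)$.

A successful step raises $n$ by at least one, because $V\le n$. Once $n\ge n_0$, it multiplies $n$ by at least $1/\mu'$. Hence, with probability tending to one,
$$\ln n(t_i)\ge(1-o(1))\,i\ln(1/\mu').$$
Since $\ln t_i\sim i\ln r$ and $n$ is nondecreasing, the theorem follows by taking $\mu'$ close to $\mu_j$ and $r$ close to $1/\mu_*$. ∎

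## Appendix D. Proof of Proposition 4

For the analysis, draw a recommendation from every expert in every round, and let $v_j^t$ be its loss. These losses do not depend on the choices of EXP3, whose feedback is always blocked. On any fixed sequence of at most $T$ rounds, anytime EXP3 has expected regret at most $2\sqrt{NT\ln N}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1). So, for every $j$, the forecaster's expected loss is at most
$$\sum_{t\le T}\mathbb Ev_j^t+2\sqrt{NT\ln N}+O(T/\ln T).$$

Fix $\pi\in\Pi_j$. Put $q^t=1/(N\ln(t+2))$, $h(t)=\sum_{\tau\le t}q^\tau$ and $r^t=\mathbb Ev_j^t-l^t(\pi)$. Then $S_t=\sum_{\tau\le t}q^\tau r^\tau$ is the expected regret of $j$ on its training rounds. Summation by parts gives
$$\sum_{t\le T}r^t=\frac{S_T}{q^T}+\sum_{t<T}(-S_t)\Big(\frac1{q^{t+1}}-\frac1{q^t}\Big).$$
We have $-S_t\le h(t)=O(tq^t)$, and the difference in parentheses is at most $N/t$. So the last sum is at most $O(T/\ln T)$.

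The number $n$ of training rounds has mean $h=h(T)$ and variance at most $h$. Hence $\mathbb E(n-2h)^+\le\mathbb E(n-h)^2/(4h)\le1/4$, and (1) gives $S_T\le C\lceil2h\rceil^\beta+1/4$. If $N\ln T\le T$, this yields $S_T/q^T\le O(C(N\ln T)^{1-\beta}T^\beta)$. Otherwise the proposition is trivial. ∎

## Appendix E. Proof of Theorem 5

We drop the index $j$ when discussing one expert. Let $q^t$ and $y^t$ be its values of $q$ and $y$ in the block containing round $t$, with $y^t=0$ for $t\le4$. Let $\xi^t$ indicate its training rounds, let $v^t$ be as in Appendix D, and put $h(T)=\sum_{t\le T}q^t$.

For a block $B$, write $\theta_B,\rho_B,U_B$ for the values at its start. Primes denote the values at the start of the next block. Let $\Theta_k$ be the value of $\theta$ at the start of epoch $k$. Steps 1–3 hold on every run.

**Step 1. The certified loss.** By induction, in epoch $k$,
$$Q\ge0,\qquad0\le z\le y,\qquad\delta_k\le\rho\le1,\qquad\phi_k\le q\le\theta\le1/N.$$
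Here $\rho\le1$ is preserved because $\rho-\sigma_k(\rho y-z+\epsilon_k)\le\rho(1-\sigma_ky)+\sigma_ky$. Also $\phi_k\le\theta$, because every earlier rate is at least $\phi_k$. Finally, $U$ is less than the number of earlier rounds. So the algorithm is well defined.

Let $g(u)$ be the $(\lfloor u\rfloor+1)$-th largest rate used so far. New rates are at most $\theta=g(U)$, so $g$ never changes on $[0,U]$. In particular, $\theta$ is nonincreasing, and
$$\theta_B'\le g(u)\le\theta_B\qquad\text{for }u\in[U_B,U_B']. \tag{5}$$

Let $B$ be a block of epoch $k$ ending at time $T$, and put $F(u)=\int_0^ug$ at that time. Since $U$ grows by $|B|\rho y$ in a block and $\rho\theta\le q$, summing (5) over blocks gives $F(U_B')\le\sum_{t\le T}q^ty^t$.

For $c\in[0,1]^T$ we have $\sum_tq^tc^t\le F(\sum_tc^t)$. The function $F$ is concave, with supergradient $\theta_B'$ at $U_B'$. Therefore
$$\theta_B'\Big(U_B'-\sum_{t\le T}c^t\Big)\le\sum_{t\le T}q^t(y^t-c^t)\qquad\text{for all }c\in[0,1]^T. \tag{6}$$
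Taking $c\equiv1$ gives the first chain below. The second inequality then follows from $q_B\ge\delta_k\theta_B'$ and $|B|\ge T/(2k^{32})$:
$$\theta_B'T\ge\sum_{t\le T}q^t(1-y^t)\ge k^{-4}h(T),\qquad\quad q_B|B|\ge\tfrac12k^{-40}h(T). \tag{7}$$

**Step 2. A condition under which the rates decay.**

**Lemma 6.** *Fix $\chi\in(0,1)$, let $i$ be sufficiently large depending on $\chi$, and let $p\ge1$. Suppose that for every epoch $k\in[i^2,(i+1)^2)$ and every initial segment $\mathcal I$ of its blocks,*
$$\sum_{B\in\mathcal I}(\rho_B^p-\chi\rho_By_B)\le k^{-13}m_k. \tag{8}$$
*Then*
$$\Theta_{(i+1)^2}\le\max\big\{(i^{25}4^{-i})^{1/p}\,\Theta_{i^2},\ 2^{2i-i^2}\big\}.$$

*Proof.* If $\rho_B\theta_B<\phi_k$ for some block of these epochs, then $\Theta_{(i+1)^2}\le(i+1)^8\phi_{i^2}\le2^{2i-i^2}$. So assume that $q_B=\rho_B\theta_B$ throughout.

Let $J_k$ be the sum of $(q^t)^p$ over epoch $k$. Let $I_k$ be the integral of $g^p$ over the range that $U$ traverses in that epoch. Write $L=2^k/m_k$ for the block length. The weights $\theta_B^p$ are nonincreasing, so (8) and summation by parts give
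$$J_k=L\sum_B\theta_B^p\rho_B^p\le\chi L\sum_B\theta_B^p\rho_By_B+k^{-13}2^k\Theta_k^p.$$
By (5), $I_k\ge L\sum_B(\theta_B')^p\rho_By_B$. Since $k^{-12}\le\rho_By_B\le1$, this implies
$$I_k\ge L\sum_B\theta_B^p\rho_By_B-L\Theta_k^p\qquad\text{and}\qquad I_k\ge k^{-12}2^k\Theta_{k+1}^p. \tag{9}$$
Hence $J_k\le\chi I_k+2k^{-13}2^k\Theta_k^p$. For $k>i^2$, the last term is at most $4I_{k-1}/k$ by (9).

On the whole range traversed in these epochs, $g\le\Theta_{i^2}$. So $\sum_kI_k$ is at most the sum of $\min\{q^t,\Theta_{i^2}\}^p$ over all $t\le2^{(i+1)^2}$. Consequently,
$$\sum_kI_k\le2^{i^2}\Theta_{i^2}^p+\sum_kJ_k\le2\cdot2^{i^2}\Theta_{i^2}^p+\Big(\chi+\frac4{i^2}\Big)\sum_kI_k.$$
For large $i$ this gives $\sum_kI_k\le\frac4{1-\chi}2^{i^2}\Theta_{i^2}^p$. The second inequality in (9), applied to $k=i^2+2i$, completes the proof. ∎

**Step 3. The worst-case amount of training.** Choose $\chi<1$ and $\lambda$ with $1<\lambda<e\chi\kappa$. For large $i$, set
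$$p=1+\frac1{e\chi\epsilon_{(i+1)^2}}=(1+o(1))\frac{i^2\ln2}{e\chi\kappa}.$$
We verify (8). Put $d_B=\rho_By_B-z_B+\epsilon_k$. Then $|d_B|\le2$ and $d_B\ge\epsilon_k-(1-\rho_B)y_B$. For $\rho\in[0,1]$,
$$\rho^{p-1}(1-\rho)\le\frac1{e(p-1)}\le\chi\epsilon_k.$$
This is where the constant $1/e$ enters. It follows that
$$\rho_B^p-\chi\rho_By_B\le\rho_B^pd_B/\epsilon_k. \tag{10}$$

Let $\Psi(\rho)=\rho^{p+1}/(p+1)$. We claim that
$$\rho_B^pd_B\le\frac{\Psi(\rho_B)-\Psi(\rho_B')}{\sigma_k}+2p\sigma_k.$$
If $\rho_B'=\rho_B-\sigma_kd_B$, this is Taylor's theorem with $\Psi''\le p$. Otherwise $\rho_B'=\delta_k\le\rho_B\le2\delta_k$. In that case the first term on the right is nonnegative, and $\rho_B^pd_B\le2(2\delta_k)^p\le2p\sigma_k$.

Summing and using (10), the left side of (8) is at most
$$\frac{1/\sigma_k+2p\sigma_km_k}{\epsilon_k}=O(k^{-14}m_k).$$
So Lemma 6 applies. Its factor satisfies, for large $i$,
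$$(i^{25}4^{-i})^{1/p}=\exp\Big(-\frac{2e\chi\kappa-o(1)}i\Big)\le\Big(\frac i{i+1}\Big)^{2\lambda}.$$
Thus $i^{2\lambda}\Theta_{i^2}$ is bounded, and $\Theta_k=O(k^{-\lambda})$. On every run, therefore,
$$h(T)=O(T/\ln^\lambda T)=o(T/\ln T). \tag{11}$$

**Step 4. Concentration.** Let $T$ end a block of a large epoch $k$, and put $x=k^{-42}$. The floor in epoch $k-1$ ensures that $h(T)\ge h_0:=\lfloor2^{\sqrt{k-1}}/N\rfloor$.

Let $W^t\in[0,1]$ be adapted, with conditional means $\bar W^t$ and conditional second moments at most $q^t$. Since $e^s\le1+s+s^2$ for $|s|\le1$, the processes $\exp(\pm x\sum(W^t-\bar W^t)-x^2\sum q^t)$ are supermartingales. Thus, with probability at least $1-2e^{-k}$,
$$\Big|\sum_{t\le T}(W^t-\bar W^t)\Big|\le xh(T)+k/x\le2xh(T). \tag{12}$$
Taking $W^t=\xi^t$ shows that there are at most $2h(T)$ training rounds.

Next fix $\pi\in\Pi_j$. Apply (1) and Markov's inequality at $n=h_0,2h_0,4h_0,\dots$. Except with probability $O(h_0^{\beta-1}/x)$, the regret on the first $n$ training rounds is at most $x\max\{n,h_0\}$ for all $n$. So, with probability $1-2^{-\Omega(\sqrt k)}$,
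$$\sum_{t\le T}\xi^t\big(v^t-l^t(\pi)\big)\le2xh(T). \tag{13}$$

**Step 5. Proof of (a).** Let $T$ lie in epoch $K$. Blocks up to that time have length $O(T/K^{32})$, so we may assume that $T$ ends a block. Choose $j$ and $\pi\in\Pi_j$ within $1$ of the infimum in $R_T$, and put $c^t=l^t(\pi)$. This choice depends only on the sequence and on $T$. All the events used below hold together with probability $1-2^{-\Omega(\sqrt K)}$.

*The forecaster's loss.* Take any expert and any block of an epoch $k\in[K/2,K]$. Apply (12) at both ends of the block, with $W^t=\xi^tv^t$ and $\bar W^t=q^tv^t$, conditioning on the recommendations of round $t$. By (7), $\hat y$ is within $O(k^{-2})$ of the block average of $v^t$, and hence so is $y$.

Given the past and the recommendations, the forecaster's expected loss in round $t$ is at most $\sum_iq_i^t+\sum_iw_iv_i^t$. Azuma's inequality and (11) therefore give
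$$\sum_{t\le T}l^t(a^t)\le\sum_B|B|\langle w_B,y_B\rangle+o(T/K).$$

*Comparison with the certified loss.* Line 5 replaces each $Q_i$ by $\big(Q_i+|B|(\langle w,y\rangle-y_i)\big)^+$, and $\sum_iQ_i(\langle w,y\rangle-y_i)=0$. Thus $\|Q\|_2^2\le N\sum_B|B|^2$, and $\|Q\|_2=O(T/K^{16})$. Line 5 also gives
$$\sum_B|B|\langle w_B,y_B\rangle=Q_j+\sum_B|B|z_{B,j}.$$
For expert $j$, Line 6 gives $d_B\ge(\rho_B-\rho_B')/\sigma_k$. So the sum of $d_B$ over an initial segment of epoch $k$ is at least $-1/\sigma_k$. Writing $k(t)$ for the epoch of round $t$, we get
$$\sum_B|B|z_{B,j}\le U_j+\sum_{4<t\le T}\epsilon_{k(t)}+\sum_{k\le K}\frac{2^k}{m_k\sigma_k}=U_j+(\kappa+o(1))\frac T{\ln T}.$$

*Validity of the certificate.* Let $\theta$ be the threshold of $j$ after round $T$. Clipping raises $\hat y$ by at most $\delta_k^2$. Using (13), and (12) with $W^t=\xi^tc^t$, we obtain
$$\sum_{t\le T}q^t(y^t-c^t)\le4K^{-42}h(T)+\sum_{4<t\le T}\delta_{k(t)}^2q^t.$$
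In epochs $k\ge\sqrt K/2$ we have $\delta_k^2\le16K^{-2}(1-y^t)$. The earlier epochs contain at most $2^{\sqrt K/2+1}\le K^{-42}h(T)$ rounds. By (7), the right side is therefore $O(K^{-2}\theta T)$. Inequality (6) now gives
$$U_j\le\sum_{t\le T}c^t+O(T/K^2).$$
Combining these displays proves (a).

**Step 6. Proof of (b).** On a stochastic instance, the failure probabilities in Step 4 are summable over all blocks. So, almost surely, (12) and (13) hold at all late block ends for the choices made below. Conditional means are now taken given the earlier rounds only.

*The estimates converge.* Fix $j$, and let $\pi$ be its optimal policy. The conditional mean of $\xi^tl^t(\pi)$ is $q^t\mu_j$. That of $\xi^tv^t$ is at least $q^t\mu_j$, because the expert is proper. Thus (12) and (13) give
$$\Big|\sum_{t\le T}\xi^tv^t-\mu_jh(T)\Big|\le4k^{-42}h(T).$$
Subtracting at the two ends of a block and using (7), we find $y_{B,j}\to\mu_j$ for every $j$.

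*Suboptimal experts leave the support of $w$.* Let $\Delta$ be the least positive gap $\mu_j-\mu_*$, and put $\Gamma_B=\langle w_B,\mu\rangle-\mu_*\ge0$. For an optimal expert $j^*$,
$$\sum_B|B|\big(\langle w_B,y_B\rangle-y_{B,j^*}\big)\le Q_{j^*}=o(T).$$
Hence $\sum_B|B|\Gamma_B=o(T)$.

Let $S$ be the sum of $Q_j$ over the suboptimal experts. If $S>0$ after block $B$, the update of one such expert was not clipped at zero. In that block, $S$ therefore increased by at most $|B|(N\Gamma_B-\Delta+o(1))$. Since $S\ge0$, it follows that $S=0$ infinitely often.

When $S=0$ at a late block, Line 2 supports $w$ on optimal experts. Then $\langle w,y\rangle<y_j$ for every suboptimal $j$, so $S$ remains zero. From then on, a suboptimal expert is selected only for training, and its value $z=\langle w,y\rangle$ tends to $\mu_*$.

*The training exponent.* Fix a suboptimal $j$ and put $\rho_*=\mu_*/\mu_j$. For large $k$, Line 6 gives
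$$|\rho_B'-\rho_*|\le(1-\sigma_k\mu_j)|\rho_B-\rho_*|+o(\sigma_k).$$
Since $\sum_km_k\sigma_k=\infty$, we have $\rho_B\to\rho_*$ and $\rho_By_B\to\mu_*$.

Take any $p>1/(1-\gamma_j)=\ln\mu_*/\ln\rho_*$. Then $\rho_*^p<\mu_*$. So, for some $\chi<1$, every late term in (8) is negative. Iterating Lemma 6 gives
$$\log_2\Theta_{i^2}\le-i^2/p+O(i\ln i).$$
Hence $\Theta_k\le2^{-k/p+o(k)}$ and $h(T)\le T^{1-1/p+o(1)}$. At every late block end, the number of training rounds is at most $2h(T)$. Letting $p$ decrease to $1/(1-\gamma_j)$ proves (b). ∎
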